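# Lower Bounds on the Number of Objectives for High-Order Positive Definiteness Conditions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ be odd and let $f:R^n\to R^m$ be $C^{k,1}$. We prove that the points satisfying the $(k+1)$th order sufficient condition of He and Zhang form a countably $\lfloor (m-1)/k\rfloor$-rectifiable set. Thus an $r$-dimensional family of such points requires $kr+1$ objectives, and this number is attained. If $k\ge3$ and positive definiteness is replaced by the growth of the scalarization that it implies, the largest possible dimension becomes $\min\{n,m-1\}$, but the bound persists on rectifiable sets. Finally, for $k\geq3$, $C^{k+1}$ functions and continuous multipliers, the least number of objectives for which the scalarized condition can hold along an $r$-sphere, $r\ge2$, $r\ne3,7$, is exactly $kr+k-1$.

## 1. Introduction

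For real-valued $C^{k,1}$ functions, Luc [1] obtained a Taylor formula whose remainder is given by the $(k+1)$th order subdifferential. Zheng and Yang [2] derived sharp minima of smooth vector optimization problems from the conic positive definiteness of a high-order derivative. He and Zhang [3] combined these ideas. They showed that $x$ is a sharp local Pareto solution for a $C^{k,1}$ function $f:R^n\to R^m$ if one multiplier annihilates the first $k$ derivatives of $f$ at $x$ and $\partial^{k+1}f(x)$ is positive definite. A vector problem, however, usually has a continuum of solutions. For example, the Pareto set of a strongly convex $C^2$ problem is a $C^1$ image of an $(m-1)$-simplex, and is diffeomorphic to it under a rank condition [4]. The condition with $k=1$ holds on all of that set.

Motivated by [3, 4], we ask how much of a Pareto set the condition of order $k+1$ can detect. We show that the largest possible dimension is
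$$\min\Big\{n,\Big\lfloor\frac{m-1}{k}\Big\rfloor\Big\}.$$
The upper bound requires no genericity, convexity or rank assumption. In particular, with at most three objectives, the conditions of order four and higher hold at only countably many points. Next, we determine how far a weakening of positive definiteness could improve this, if the multiplier equations and the growth of the scalarization are retained. Nothing is gained on rectifiable sets, while fractal sets can reach dimension $\min\{n,m-1\}$ and no more. Finally, for $k\ge3$, $C^{k+1}$ functions and continuous multipliers, we find the exact number of objectives that the scalarized condition needs on a sphere of dimension other than $1,3,7$. We know of no earlier bounds of this kind for $k\ge3$.

Several of our tools are classical. Lemma 5 adapts Cartan's prolongation property of fundamental forms to arbitrary sets of constant rank, and Lemma 3 is a form of Bertini's theorem; see [5, Sections 3.6 and 4]. Proposition 13 uses Harrison's center of a form [6]. The expansion of $\sum_i(x_i-a_i)^{k+1}$ in our examples is familiar from work on equilateral sets [7]. A related problem, with hyperplanes touching a manifold at several points rather than to high order at one, is studied in [8, 9], and [9] also uses topological obstructions.

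Section 2 fixes notation and collects three lemmas. Section 3 proves the lower bound. Section 4 shows that it is sharp and examines its hypotheses. Section 5 treats spheres.

## 2. Preliminaries

Throughout, $k$ is odd, since no form of odd degree is positive definite, and
$$d:=k+1,\qquad s:=\lfloor (m-1)/k\rfloor .$$
Let $C\subsetneq R^m$ be a closed convex cone with nonempty interior, and let $C^+$ be its dual cone. Let $f:R^n\to R^m$ be $C^{k,1}$; that is, $D^kf$ exists and is locally Lipschitz. Its $d$th order subdifferential is
$$\partial^df(x):=\operatorname{co}\{\lim D^df(x_\nu): x_\nu\to x,\ D^df(x_\nu)\text{ exists}\}.$$
We write $u^j$ for $(u,\dots,u)$. For $c\in R^m$, the symbols $cf$ and $cA$ denote composition with $\langle c,\cdot\rangle$. A *$j$-form* is a real symmetric $j$-linear form. A set is *countably $r$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $R^r$. Such a set has Hausdorff dimension at most $r$, and is countable if $r=0$.

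**Definition 1.** A *multiplier* at $x$ is a vector $c\in C^+\setminus\{0\}$ such that
$$cD^if(x)=0,\qquad i=1,\dots,k. \tag{1}$$
It *certifies* $x$ if
$$cA(u^d)>0,\qquad \forall A\in\partial^df(x),\ u\neq0. \tag{2}$$
Let $S(f,C)$ be the set of certified points. Let $G(f,C)$ be the set of points $x$ having a multiplier $c$ such that, for some $\eta>0$,
$$cf(y)-cf(x)\ge\eta\|y-x\|^d\quad\text{for all $y$ near }x. \tag{3}$$

Theorem 6 of [3] assumes a multiplier, with (1) written as the vanishing of a Taylor polynomial, together with the conic positive definiteness
$$A(u^d)\in\operatorname{int}C,\qquad\forall A\in\partial^df(x),\ u\ne0. \tag{4}$$
Theorem 7 of [3] assumes in addition that $f$ is $C$-convex. Since (4) implies the scalarized condition (2), every point covered by these theorems lies in $S(f,C)$. Their proofs deduce sharpness from (3).

**Lemma 2.** *If $c\in R^m$ satisfies (2), then there is $\eta>0$ such that, for all $y,z$ near $x$,*
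$$c\big(D^kf(z)-D^kf(y)\big)\big((z-y)^k\big)\ge\eta\|z-y\|^d. \tag{5}$$

*Proof.* There are $\eta>0$ and a ball about $x$ in which $cD^df(y)(u^d)\ge\eta\|u\|^d$ wherever $D^df(y)$ exists. Otherwise a limit of these locally bounded derivatives would violate (2). For each direction, the theorems of Rademacher and Fubini allow us to integrate this inequality along almost every line in that direction. This gives (5) on those lines, and continuity gives it on the others. □

Taking $y=x$ in (5) and integrating $k$ times along rays, we obtain $S(f,C)\subset G(f,C)$. If $f$ is $C^{d}$, the two sets coincide by Taylor's formula.

**Lemma 3.** *Let $j\ge1$, let $V$ be a linear space of $(j+1)$-forms on $R^n$, and let $W\subset R^n$ be a subspace. For $Q\in V$, put $L_Qw:=Q(w,\cdot)$, $w\in W$. If $Q$ maximizes the rank of $L_Q$ and $u\in\ker L_Q$, then $Q'(u^{j+1})=0$ for all $Q'\in V$.*

*Proof.* Let $L_Qw_1,\dots,L_Qw_l$ be a basis of the range of $L_Q$. If $L_{Q'}u$ were outside that range, the vectors $L_{Q+tQ'}w_i$ and $t^{-1}L_{Q+tQ'}u=L_{Q'}u$ would be independent for small $t\ne0$, contrary to maximality. Hence $Q'(u,\cdot)=Q(w,\cdot)$ for some $w$, and $Q'(u^{j+1})=Q(w,u^j)=0$. □

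Put $K_0(x):=R^m$ and, for $1\le j\le k$,
$$K_j(x):=\{b\in R^m: bD^if(x)=0,\ 1\le i\le j\},\qquad V_j(x):=\{bD^jf(x):b\in K_{j-1}(x)\}.$$
Then $\dim V_j(x)=\dim K_{j-1}(x)-\dim K_j(x)$. At a point with a multiplier, it follows that
$$\sum_{j=1}^k\dim V_j(x)\le m-1. \tag{6}$$

The *stratum* $\Sigma(x)$ is the set of $y$ with $\dim K_j(y)=\dim K_j(x)$ for all $j\le k$. There are finitely many strata, and each is a Borel set. The least positive singular value is continuous on matrices of fixed positive rank. Hence there is $L$ such that, for all $y\in\Sigma(x)$ near $x$, all $b\in R^m$ and all $j\le k$,
$$\operatorname{dist}(b,K_j(y))\le L\sum_{i=1}^j\|bD^if(y)\|. \tag{7}$$

**Lemma 4.** *Let $1\le j\le k$ and $t_\nu\downarrow0$. Suppose that $b_\nu D^if(x)=O(t_\nu^{d-i})$ for $1\le i<j$ and that $t_\nu^{j-d}b_\nu D^jf(x)\to Q$. Then $Q\in V_j(x)$.*

*Proof.* By (7), the distance from $b_\nu$ to $K_{j-1}(x)$ is $O(t_\nu^{d-j+1})$. Replacing $b_\nu$ by its projection onto $K_{j-1}(x)$ therefore leaves the limit unchanged, and $V_j(x)$ is closed. □

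## 3. A Lower Bound on the Number of Objectives

We show that each of the $k$ spaces in (6) separately bounds the dimension of the certified set. Call $(u,B)$ a *limit pair* at $x$ if there are $y_\nu\neq z_\nu$ in $\Sigma(x)$, both tending to $x$, such that, with $t_\nu:=\|z_\nu-y_\nu\|$,
$$\frac{z_\nu-y_\nu}{t_\nu}\to u,\qquad\frac{D^kf(z_\nu)-D^kf(y_\nu)}{t_\nu}\to B. \tag{8}$$
Since $D^kf$ is locally Lipschitz, these limits always exist along a subsequence.

**Lemma 5.** *Let $(u,B)$ be a limit pair at $x$. Then*

(i) *$Q(u,\cdot)\in V_j(x)$ for all $Q\in V_{j+1}(x)$ and $1\le j<k$;*

(ii) *$cB\in V_k(x)$ for all $c\in K_k(x)$.*

*Proof.* Put $B_i:=D^{i+1}f(x)(u,\cdot)$ for $i<k$, and $B_k:=B$. Then
$$\big(D^if(z_\nu)-D^if(y_\nu)\big)/t_\nu\to B_i,\qquad 1\le i\le k.$$
It suffices to show that $cB_j\in V_j(x)$ whenever $1\le j\le k$ and $c\in K_j(x)$.

Let $a_\nu$ be the orthogonal projection of $c$ onto $K_j(y_\nu)$, and let $a'_\nu$ be that of $a_\nu$ onto $K_j(z_\nu)$. By (7), $a_\nu\to c$. For $i\le j$,
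$$a_\nu\big(D^if(z_\nu)-D^if(y_\nu)\big)=a_\nu D^if(z_\nu)=(a_\nu-a'_\nu)D^if(z_\nu). \tag{9}$$
The first equality and (7) give $a_\nu-a_\nu'=O(t_\nu)$. We may thus assume that $(a_\nu-a'_\nu)/t_\nu\to b$. Dividing (9) by $t_\nu$ and passing to the limit, we get
$$cB_i=bD^if(x),\qquad 1\le i\le j.$$
For $i<j$ the left side vanishes, because $c\in K_j(x)$. Hence $b\in K_{j-1}(x)$, and $cB_j=bD^jf(x)\in V_j(x)$. □

**Lemma 6.** *Let $c$ be a multiplier at $x$. There is a linear map $\Pi$ with values in $R^s$ such that every limit pair $(u,B)$ at $x$ satisfies*
$$\Pi(u,B)=0\ \Longrightarrow\ cB(u^k)=0. \tag{10}$$

*Proof.* By (6), there is $j\le k$ with $\dim V_j(x)\le s$. Let $\pi$ be a linear projection of the space of $j$-forms onto $V_j(x)$, which we identify with a subspace of $R^s$.

If $j=k$, put $\Pi(u,B):=\pi(cB)$. For a limit pair this equals $cB$ by Lemma 5(ii), so (10) holds.

If $j<k$, let
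$$W:=\{w\in R^n:Q(w,\cdot)\in V_j(x)\text{ for all }Q\in V_{j+1}(x)\}.$$
Choose $Q\in V_{j+1}(x)$ as in Lemma 3, and put $\Pi(u,B):=\pi(Q(u,\cdot))$. Let $(u,B)$ be a limit pair with $\Pi(u,B)=0$. Lemma 5(i) gives $u\in W$, and hence $u\in\ker L_Q$. By Lemma 5(ii) and repeated use of Lemma 5(i), the form $Q':=cB(u^{k-j-1},\cdot)$ belongs to $V_{j+1}(x)$. Lemma 3 now gives $cB(u^k)=Q'(u^{j+1})=0$. □

**Theorem 7.** *Let $f:R^n\to R^m$ be $C^{k,1}$. Every $x\in S(f,C)$ has a neighborhood $U$ such that $\Sigma(x)\cap U$ admits a bi-Lipschitz embedding into $R^s$. Consequently, $S(f,C)$ is countably $\lfloor(m-1)/k\rfloor$-rectifiable.*

*Proof.* Let $c$ certify $x$, take $\Pi$ from Lemma 6, and set
$$\Phi(y):=\Pi(y,D^kf(y)).$$
This map is locally Lipschitz. Suppose that it is not bi-Lipschitz on any neighborhood of $x$ in $\Sigma(x)$. Then there are $y_\nu\ne z_\nu$ in $\Sigma(x)$, tending to $x$, with $\|\Phi(z_\nu)-\Phi(y_\nu)\|=o(\|z_\nu-y_\nu\|)$. A subsequence yields a limit pair with $\Pi(u,B)=0$. Then $cB(u^k)=0$ by (10), whereas $cB(u^k)\ge\eta$ by (5). This proves the first assertion.

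The certified points of each of the finitely many strata are covered by countably many such neighborhoods, which proves the second. □

On rectifiable sets, the growth condition (3) alone forces the same bound. We write $\mathcal H^r$ for $r$-dimensional Hausdorff measure.

**Theorem 8.** *Let $f:R^n\to R^m$ be $C^{k,1}$, let $r>s$ be an integer, and let $\gamma:R^r\to R^n$ be Lipschitz. Then*
$$\mathcal H^r\big(G(f,C)\cap\gamma(R^r)\big)=0.$$

*Proof.* Almost every $p\in R^r$ is a point of differentiability of both $\gamma$ and $D^kf\circ\gamma$, and a density point of $\gamma^{-1}(\Sigma(\gamma(p)))$. By the area formula, it suffices to show that $D\gamma(p)$ is not injective when $p$ is such a point and $x:=\gamma(p)\in G(f,C)$.

Suppose that it is injective. Let $c$ be a multiplier satisfying (3), and take $\Pi$ from Lemma 6. Since $r>s$, there is $v\neq0$ such that
$$u:=D\gamma(p)v,\qquad B:=D(D^kf\circ\gamma)(p)v$$
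satisfy $\Pi(u,B)=0$. We scale $v$ so that $\|u\|=1$.

By density, there are $\tau_\nu\downarrow0$ and $p_\nu=p+\tau_\nu v+o(\tau_\nu)$ with $\gamma(p_\nu)\in\Sigma(x)$. Thus $(u,B)$ is a limit pair, with $y_\nu=x$ and $z_\nu=\gamma(p_\nu)$, and (10) gives $cB(u^k)=0$.

Since $\gamma(p+tv)=x+tu+o(t)$ and $D^kf$ is locally Lipschitz,
$$D^kf(x+tu)=D^kf(x)+tB+o(t).$$
Hence $\varphi(t):=cf(x+tu)-cf(x)$ satisfies $\varphi^{(k)}(t)=o(t)$. Together with (1), this gives $\varphi(t)=o(t^d)$, contradicting (3). □

**Corollary 9.** *If $G(f,C)$ contains a subset of positive $\mathcal H^r$ measure of an $r$-dimensional Lipschitz submanifold, then $m\ge kr+1$. If $m\le k$, then $S(f,C)$ is countable.*

## 4. Sharpness of the Bound and the Role of Its Hypotheses

In the examples of this section $C$ is pointed. Choose $e_0\in\operatorname{int}C$ and $c_0\in\operatorname{int}C^+$ with $\langle c_0,e_0\rangle=1$. Let $e_1,\dots,e_{m-1}$ be a basis of $c_0^\perp$, and let $c_0,\dots,c_{m-1}$ be the basis dual to $e_0,\dots,e_{m-1}$.

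**Theorem 10.** *Let $C$ be pointed and $r:=\min\{n,s\}$. There is a polynomial map $f:R^n\to R^m$ that satisfies (4) everywhere and has a multiplier at every point of an $r$-dimensional cube. After a suitable enlargement of $C$, these properties persist and $f$ is also $C$-convex.*

*Proof.* Since $kr\le m-1$, we can relabel $kr$ of the pairs $(e_l,c_l)$, $l\geq1$, as $(e_{ij},c_{ij})$, with $1\le i\le r$ and $1\le j\le k$. For $a\in R^r\times\{0\}$, put
$$f(x):=\Big(\sum_{i=1}^nx_i^d\Big)e_0+\sum_{i,j}x_i^je_{ij},\qquad c_a:=c_0+\sum_{i,j}\binom dj(-a_i)^{d-j}c_{ij}.$$
Then $D^df(x)(u^d)=d!\,(\sum_iu_i^d)e_0$, so (4) holds. For $a$ in a small cube $I$ about the origin, $c_a\in C^+\setminus\{0\}$ and
$$c_af(x)-c_af(a)=\sum_{i=1}^n(x_i-a_i)^d. \tag{11}$$
Thus $c_a$ is a multiplier at $a$. The functions (11) are convex, so $f$ is convex with respect to the cone $\{v:\langle c_a,v\rangle\ge0\ \forall a\in I\}$, which contains $C$. □

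Hence Theorem 7 is sharp for both Theorems 6 and 7 of [3]. The next result shows that, in the class $C^{k,1}$, the set $G(f,C)$ can be much larger than any certified set.

**Theorem 11.** *For every $C^{k,1}$ function $f:R^n\to R^m$, the set $G(f,C)$ is countably $(m-1)$-rectifiable. If $k\ge3$ and $C$ is pointed, there is a $C$-convex $C^{k,1}$ function $f$ for which $G(f,C)$ has Hausdorff dimension $\min\{n,m-1\}$.*

*Proof.* The set $G(f,C)$ is a countable union of sets $G'$ of the following kind. Each $G'$ lies in one stratum and in a ball on which $D^kf$ has a Lipschitz constant $L>0$. Moreover, its points have unit multipliers such that, for some $\eta>0$,
$$c_yf(z)-c_yf(y)\ge\eta\|z-y\|^d,\qquad\|c_y-c_z\|\le\eta/L,\qquad\forall y,z\in G'. \tag{12}$$

Let $x\in G'$, and let $y_\nu\to x$ in $G'\setminus\{x\}$ with $t_\nu:=\|y_\nu-x\|$ and $(y_\nu-x)/t_\nu\to u$. Put $b_\nu:=c_x-c_{y_\nu}$. Taylor expansion at $y_\nu$ gives
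$$b_\nu D^jf(x)=-c_{y_\nu}D^jf(x)=O(t_\nu^{d-j}),\qquad 1\le j\le k.$$
By Lemma 4, we may assume that $t_\nu^{j-d}b_\nu D^jf(x)\to Q_j\in V_j(x)$ for each $j$.

By (12), $b_\nu f(y_\nu)-b_\nu f(x)\ge2\eta t_\nu^d$, while the remainder in the $k$th order expansion of $b_\nu f$ at $x$ is at most $\eta t_\nu^d$. Therefore $Q_j(u^j)\ne0$ for some $j$. Lemma 5(i) gives $Q_j(u^{j-1},\cdot)\in V_1(x)$, and so $Df(x)u\ne0$.

This holds for every such direction $u$, and $Df(x)$ has rank at most $m-1$. By compactness and a small perturbation, there are a rational matrix $T:R^n\to R^{m-1}$ and a positive integer $l$ such that
$$\|y-x\|\le l\,\|T(y-x)\|\quad\text{whenever }y\in G',\ \|y-x\|<1/l.$$
Group the points $x$ according to $(T,l)$, and divide each group into countably many sets of diameter less than $1/l$. On each of these sets $T$ is bi-Lipschitz. This proves the first assertion.

For an integer $b\ge3$, let $X_b'$ be the set of numbers in $[0,1]$ having a base $b$ expansion without the digit $1$. It has dimension $\log(b-1)/\log b$. Every interval of length $t\le1$ contains a $b$-adic interval of length at least $t/(2b)$, and hence an open interval of length at least $t/(2b^2)$ that misses $X_b'$. Put
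$$X_b:=4^{-b}(1+X_b'),\qquad X:=\{0,1\}\cup\bigcup_{b\ge3}X_b.$$
On each bounded component $(\alpha,\beta)$ of $R\setminus X$, define
$$w(t):=\Big(\frac{(t-\alpha)(\beta-t)}{\beta-\alpha}\Big)^{k-1},$$
and put $w:=0$ elsewhere. Each piece, extended by zero, is $C^{k-2,1}$, and its $i$th derivative is $O((\beta-\alpha)^{k-1-i})$ for $i\le k-1$. The components are disjoint, so $w$ is $C^{k-2,1}$, and its derivatives of orders $0,\dots,k-2$ vanish on $X$.

Let $\phi''=w$. Then $\phi$ is convex and $C^{k,1}$, the derivative $\phi'$ is bounded, and $\phi^{(i)}=0$ on $X$ for $2\le i\le k$.

Let $a\in X_b$ and let $|t|$ be small. Between $a$ and $a+t/2$ there is an open interval of length $|t|/(4b^2)$ that misses $X$. On its middle third, $w\ge(|t|/(24b^2))^{k-1}$. Hence, for some $\eta_b>0$,
$$\phi(a+t)-\phi(a)-t\phi'(a)=\int_0^t(t-\tau)w(a+\tau)\,d\tau\ge\eta_b|t|^d. \tag{13}$$

With $r:=\min\{n,m-1\}$, define
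$$f(x):=\Big(\sum_{i\le r}\phi(x_i)+\sum_{i>r}x_i^d\Big)e_0+\Lambda\sum_{i=1}^rx_ie_i,\qquad c_a:=c_0-\frac1\Lambda\sum_{i=1}^r\phi'(a_i)c_i.$$
The function $f$ is $C$-convex, and all $c_a$ lie in $C^+$ when $\Lambda$ is large. For $a\in X_b^r\times\{0\}$, the vector $c_a$ is a multiplier at $a$, and (13) gives (3). Since $\dim_HX_b^r\ge r\dim_HX_b\to r$ as $b\to\infty$, the second assertion follows. □

For convex problems, the restriction in Theorem 7 can be avoided by dropping the equations (1) with $i\ge2$.

**Proposition 12.** *Let $f$ be $C$-convex and $C^{k,1}$. Suppose that a unit vector $c\in C^+$ satisfies $cDf(x)=0$ and (2). Then there is $\eta_0>0$ such that*
$$\operatorname{dist}(f(y)-f(x),-C)\ge\eta_0\min\{\|y-x\|^d,\|y-x\|\},\qquad\forall y\in R^n.$$

*Proof.* For a unit vector $u$, the function $\varphi(t):=cf(x+tu)-cf(x)$ is convex, nonnegative and nondecreasing on $[0,\infty)$. By Lemma 2, $\varphi^{(d)}\ge\eta$ almost everywhere on $[0,\delta]$, with $\eta,\delta>0$ independent of $u$. For $t\le\delta$, the $d$th forward difference of $\varphi$ at $0$ with step $t/d$ is at least $\eta(t/d)^d$ and at most $2^d\varphi(t)$. For $t\ge\delta$, convexity gives $\varphi(t)\ge t\varphi(\delta)/\delta$. Finally, $\varphi(t)\le\operatorname{dist}(f(x+tu)-f(x),-C)$. □

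Up to the constant, this is the estimate of [3, Theorem 7]. For $f(x)=(\sum_ix_i^d)e_0+\sum_{i=1}^rx_ie_i$, it applies on a cube of dimension $r=\min\{n,m-1\}$.

## 5. The Least Number of Objectives for a Sphere of Solutions

In this section $k\ge3$. We first describe the forms that occur when $m$ is close to the bound $kr+1$. For a $d$-form $P$ on $R^r$, let $H_j(P)$ be the span of the $j$-forms $P(u^{d-j},\cdot)$, $u\in R^r$. By polarization, it contains every $P(u_1,\dots,u_{d-j},\cdot)$.

**Proposition 13.** *Let $P$ be a positive definite $d$-form on $R^r$. Then $\dim H_j(P)\ge r$ for $1\le j\le k$. If equality holds for some $j$ with $2\le j\le k-1$, then*
$$P(u^d)=\sum_{i=1}^r\ell_i(u)^d \tag{14}$$
*for a basis $\ell_1,\dots,\ell_r$ of linear functionals, unique up to order and signs.*

*Proof.* Choose $Q$ as in Lemma 3, with $V=H_{j+1}(P)$ and $W=R^r$. For $u\ne0$, the form $P(u^{d-j-1},\cdot)\in V$ does not vanish at $u^{j+1}$. Hence $L_Q:R^r\to H_j(P)$ is injective, which proves the inequality.

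Let $\mathcal Z$ be the space of linear maps $T:R^r\to R^r$ such that $P(Tu,v,\cdot)=P(u,Tv,\cdot)$ for all $u,v$. For $T,T'\in\mathcal Z$,
$$P(TT'u,v,w,\cdot)=P(u,Tv,T'w,\cdot)=P(T'Tu,v,w,\cdot).$$
Thus $TT'=T'T$, and it follows that $\mathcal Z$ is a commutative algebra containing the identity. Also,
$$P((Tu)^d)=P(T^du,u^{d-1}),\qquad T\in\mathcal Z. \tag{15}$$
By (15) and positive definiteness, $\mathcal Z$ has no nonzero nilpotent element. It is therefore a product of copies of the real and complex fields. A complex factor with unit $J$ would contain $T$ with $T^d=-J$, and (15) would give $P((Tu)^d)<0$ for $u=Ju\ne0$. So all factors are real.

Now suppose that $\dim H_j(P)=r$ with $2\le j\le k-1$. Then $L_Q$ is bijective. For $Q'\in H_{j+1}(P)$, the map $T:=L_Q^{-1}L_{Q'}$ satisfies $Q'(u,\cdot)=Q(Tu,\cdot)$. Since $Q'$ is symmetric, $T$ can be moved between any two arguments of $Q$. The same is then true for each form $Q(w,\cdot)$, that is, for each member of $H_j(P)$. As $j\geq2$, this means that $T\in\mathcal Z$. The map $Q'\mapsto T$ is linear and injective, so
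$$\dim\mathcal Z\ge\dim H_{j+1}(P)\ge r.$$

The units $J_i$ of the factors of $\mathcal Z$ are thus at least $r$ nonzero, mutually annihilating projections whose sum is the identity. Hence there are exactly $r$ of them, each of rank one. Since $P(J_iu,J_lv,\cdot)=0$ for $i\ne l$, positive definiteness gives (14).

The Hessian determinant of (14) is a nonzero multiple of $\prod_i\ell_i^{d-2}$. This determines the $\ell_i$ up to order and scalar factors, and (14) forces these factors to be $\pm1$. □

Definiteness cannot be replaced here by injectivity of $u\mapsto P(u,\cdot)$. Stanley's example [10] gives a quartic in $13$ variables for which $H_1,H_2,H_3$ have dimensions $13,12,13$.

We say that a smooth submanifold $M\subset R^n$ is *continuously certified* if there is a continuous map $c:M\to C^+$ such that $c(x)$ certifies $x$ for every $x\in M$.

**Theorem 14.** *Let $k\geq3$, let $f:R^n\to R^m$ be $C^{k+1}$, and let $M$ be a continuously certified $r$-dimensional submanifold. If $m<kr+k-1$, then $M$ has a finite covering space with trivial tangent bundle.*

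*Proof.* Let $P_x$ be the restriction of $c(x)D^df(x)$ to $T_xM$. It is positive definite and depends continuously on $x$.

Fix $x$ and a local parametrization $\chi$ of $M$ with $\chi(0)=x$. Put $g:=f\circ\chi$, and identify $T_xM$ with $R^r$ through $D\chi(0)$. By (1) and the chain rule, $b_t:=c(\chi(tu))$ annihilates the first $k$ derivatives of $g$ at $tu$, and $b_0D^dg(0)=P_x$. Taylor expansion at $tu$ gives
$$b_tD^jg(0)=\frac{(-t)^{d-j}}{(d-j)!}P_x(u^{d-j},\cdot)+o(t^{d-j}),\qquad 1\le j\le k.$$
Applying Lemma 4 and (6) to $g$, we obtain
$$\sum_{j=1}^k\dim H_j(P_x)\le m-1<2r+(k-2)(r+1).$$
By Proposition 13, every summand is at least $r$. Hence one with $2\le j\le k-1$ equals $r$, and $P_x$ has the form (14).

Let $\widetilde M$ be the set of $(x,\ell_1,\dots,\ell_r)$, with $\ell_i\in T_x^*M$, that satisfy (14) for $P_x$. This set is closed and $|\ell_i(u)|^d\le P_x(u^d)$, so its projection onto $M$ is proper. The fibers are the orbits of the free action of the finite group of signed permutations. The projection is therefore a finite covering, and the $\ell_i$ trivialize the pullback of $TM$. □

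**Theorem 15.** *Let $k\ge3$, $r\ge1$ and $m=kr+k-1$. There are a cone $C\subset R^m$ and a $C^\infty$ function $f:R^{r+1}\to R^m$ for which the unit sphere is continuously certified. If $k\ge7$, we can also arrange that (4) holds on the sphere.*

*Proof.* Put $N:=r+1$ and $\sigma(y):=\sum_{i=1}^Ny_i^d$. Let $E$ be the space of polynomials with basis
$$1,\qquad\sigma,\qquad y_i^j\quad(1\le i\le N,\ 1\le j\le k),$$
so that $\dim E=kN+2$. Define a nondegenerate symmetric bilinear form on $E$ by
$$[1,\sigma]=1,\qquad[y_i^j,y_i^{d-j}]=(-1)^j\Big/\binom dj,$$
all other pairings of basis elements being zero. By the binomial theorem, $\kappa_a(y):=\sum_i(y_i-a_i)^d$ satisfies
$$[\kappa_a,v]=v(a),\qquad\forall v\in E. \tag{16}$$

We need $\psi,p,q\in E$, with $p$ and $q$ positive, such that
$$[\psi,\psi]=[\psi,p]=[\psi,q]=[p,q]=0. \tag{17}$$
For $k\ge5$, take $\psi:=\|y\|^2-1$ and $p=q:=1$. For $k=3$, take
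$$\psi:=\sum_i(y_i^4+6y_i^2-3),\qquad p,q:=\sum_i\Big((y_i^2+1)^2\pm\frac4{\sqrt3}(y_i^3-y_i)\Big).$$
In this case the pairings in (17), divided by $N$, are $-6+6$, then $1-3+2$ twice, and $2+\frac23-\frac83$. Positivity follows from $(t^2+1)^2\ge4|t^3-t|$.

In both cases, every ray from the origin meets $Z:=\{\psi=0\}$ exactly once, and transversally. The radial projection $\pi:R^N\setminus\{0\}\to Z$ is therefore smooth.

As the objective space, take
$$Y:=\{v\in E:[v,\psi]=[v,p]=0\}\big/R\psi.$$
Since $\psi$ and $p$ are independent, $\dim Y=kN-1=m$. Elements of $Y$ define functions on $Z$. Let $C$ consist of those that are nonnegative on $Z$. Every element positive on $Z$ lies in $\operatorname{int}C$; by (17), $q$ is such an element. For $a\in Z$, the functional $c_a(v):=v(a)/q(a)$ belongs to $C^+\setminus\{0\}$.

Fix $z_0\in Z$. By (16),
$$g(z):=\frac{\kappa_z}{p(z)}-\frac{\kappa_{z_0}}{p(z_0)}$$
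defines a smooth map $g:Z\to Y$. With $\rho(x):=\|x\|^2-1$, put $f:=g\circ\pi+\rho^dq$ near the unit sphere, and extend $f$ to $R^N$ by a cutoff. For $\|x\|=1$, $a:=\pi(x)$ and $x'$ near $x$,
$$c_af(x')-c_af(x)=\frac{\sum_i(\pi(x')_i-a_i)^d}{p(\pi(x'))\,q(a)}+\rho(x')^d. \tag{18}$$
Since $(\pi,\rho)$ is a local diffeomorphism into $Z\times R$, the right side lies between two positive multiples of $\|x'-x\|^d$. As $f$ is smooth, $c_{\pi(x)}$ certifies $x$. It also depends continuously on $x$.

Now let $k\ge7$. Then $Z$ is the unit sphere and $q=1$. The polynomial $h(z):=\sum_i(y_i-z_i)^{d-4}$ pairs to zero with $1$ and $\psi$, so it defines an element of $Y$. Near the sphere, replace $f$ by
$$f:=g\circ\pi+\Lambda\rho^{d/2}\,h\circ\pi+\Lambda'\rho^dq.$$
The middle term, composed with $c_a$, vanishes at $a$ to order at least $3d/2-4\ge d$. So $c_a$ is still a multiplier at $a$.

For $a,x\in Z$ and a unit vector $u\perp x$, we have $\rho(x+tu)=t^2$, and therefore
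$$c_aD^df(x)(u^d)=c_aD^d(g\circ\pi)(x)(u^d)+\Lambda\,d!\sum_i(a_i-x_i)^{d-4}.$$
The first term is positive when $a=x$. By compactness, a large $\Lambda$ makes the sum positive for all such $a,x,u$. For an arbitrary unit vector $u$, the last term of $f$ contributes $\Lambda'd!\,(2\langle x,u\rangle)^d$. By compactness again, a large $\Lambda'$ makes $c_aD^df(x)(u^d)$ positive for all $a,x\in Z$ and all unit $u$. This gives (4). □

**Corollary 16.** *Let $k\ge3$ be odd, and let $r\ge2$, $r\ne3,7$. The least $m$ for which a smoothly embedded $r$-sphere is continuously certified, for some $C^{k+1}$ function with values in $R^m$ and some cone $C$, is*
$$m=kr+k-1.$$
*For $k\ge7$, the least value is the same if (4) is also required on the sphere.*

*Proof.* The $r$-sphere is simply connected, and by the theorem of Bott, Milnor and Kervaire (see [11]) its tangent bundle is trivial only for $r=1,3,7$. Theorem 14 thus gives the lower bound, and Theorem 15 attains it. □

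For $r=3,7$, our results give only $kr+1\le m\le kr+k-1$ for the least value. We do not know whether Corollary 16 remains true for $C^{k,1}$ functions or for discontinuous multipliers.
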